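# Counting and Sampling Subsets of Random Query Sets Using Core Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *core covers*, a data structure for sampling and approximately counting the weighted subsets of a query set. Suppose each weighted set has at most $k$ of $n$ elements, with $k\ge3$ fixed. Earlier methods can need nearly $n^k$ steps per query, even for uniformly random queries. After near-linear preprocessing, core covers return an exact sample for every query. For every weight function, the expected time is $\tilde O(n^{(k+1)/4})$ if the query is a uniformly random set of any given size or follows a known product distribution. The expected time is constant if each element belongs to the query with at least a known constant probability, conditionally on the others. If the query distribution is within Kullback–Leibler divergence $n^{1-\Omega(1)}$ of a known product distribution, then 99% of the queries are still answered polynomially faster than $n^k$. Counting to relative error $\delta$, with constant confidence, costs a further factor $O(\delta^{-2})$. We also show that no zero-error algorithm based on polynomially many data-independent lists improves on our exponent for product distributions.

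## 1 INTRODUCTION

Let $N$ be a ground set of $n$ elements, and let $\mathcal C$ be a collection of $m$ subsets of $N$, each with at most $k$ elements and a positive weight $w(S)$. We may preprocess the collection, after which query sets $Q\subseteq N$ arrive one at a time. A *counting query* asks for

$$W(Q)=\sum_{S\in\mathcal C:\,S\subseteq Q}w(S)$$

up to a relative error $\delta$. A *sampling query* asks for a member $S\subseteq Q$, drawn with probability $w(S)/W(Q)$. We regard $k\ge3$ as a constant, so a scan of $\mathcal C$ answers either query in time $O(n^k)$.

These queries dominate the cost of learning Bayesian networks by Markov chain Monte Carlo (MCMC) over node orderings. There $\mathcal C$ holds the possible parent sets of a node, and $Q$ holds its predecessors. Friedman and Koller (2003) proposed scanning the sets from heaviest to lightest and stopping early. Niinimäki and Koivisto (2013) refined such *collector* algorithms, which add up one weight at a time, and asked whether other kinds of algorithms can be faster. Lehtinen and Koivisto (2026) showed empirically that they can. Their BLOCKS algorithm adds up sums precomputed within small blocks of elements.

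None of these methods improves the exponent $k$ for all weights. Give all $k$-sets unit weight, fix $\delta<1$, and let $|Q|=n/2$. A collector then visits $\Omega(n^k)$ sets. Polynomial memory limits blocks to $O(\log n)$ elements, so BLOCKS visits $\Omega((n/\log n)^k)$ blocks. For worst-case queries, even deciding whether $W(Q)>0$ appears hard. The known polynomial savings need a ground set of size $O(\log m)$ or exponential memory (Charikar et al., 2002; Gajulapalli et al., 2026), and Jin and Xu (2022) hypothesize that time $O(n^{k-\epsilon})$ is impossible. However, the counting heuristics are benchmarked on random query sets, and Lehtinen and Koivisto suggest exploiting the query distribution.

We show that randomness in the query alone gives a large speedup, *whatever the weights are*. Put

$$\gamma:=\max_{1\le j\le k}\frac{j(k+1-j)}{k+1}\le\frac{k+1}4 .$$

After deterministic preprocessing in time $\tilde O(m+n)$, where $\tilde O$ hides powers of $\log n$, we draw an exact sample for every query. The running time is as follows.

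1. **Uniform and product queries.** The expected time is $\tilde O(n^\gamma)$ if $Q$ is a uniformly random set of any given size, or follows a product distribution known at preprocessing (Theorem 9 and Corollary 10).
2. **Smooth queries.** Suppose that, conditionally on the other elements, each element is in $Q$ with probability at least a known $\sigma$. Then the expected time is $O((\sigma^{-1}\log(2/\sigma))^k)$, independently of $n$ and $m$ (Theorem 9).
3. **Correlated queries.** Suppose the query distribution is within Kullback–Leibler (KL) divergence $n^d$ of a known product distribution, with $d<1$ fixed. Then the exponent stays below $k$ for all but an arbitrarily small constant fraction of the queries (Corollary 11).

With $O(\delta^{-2}\log(2/\eta))$ runs of the sampler, we also get an unbiased estimate of $W(Q)$ that has relative error at most $\delta$ with probability at least $1-\eta$. Table 1 shows the exponents.

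Table 1: Exponent of $n$ in the query time, for worst-case weights.

| $k$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Collectors and BLOCKS, uniform queries | 3 | 4 | 5 | 6 |
| Core covers, uniform or known product queries | 1 | 6/5 | 3/2 | 12/7 |
| Core covers, KL divergence $\sqrt n$, 99% of queries | 15/8 | 12/5 | 3 | 25/7 |

To see the idea, consider drawing members by weight until one lies in $Q$. This is slow when most of the weight is on sets that share an element missing from $Q$. We therefore find such shared parts in advance. We repeatedly select a set on which the remaining weight is most concentrated, call it a *core*, and remove its supersets. A query skips everything removed before the first core it contains, and samples from the rest. By the choice of that core, the weight of its supersets is well spread, so a random query captures about its expected share.

Peeling off well-spread families is the spread approximation method of Kupavskii and Zakharov (2024), which builds on Alweiss et al. (2021). Replacing a spread family by its core underlies work on monotone circuits (Rossman, 2014) and DNF sparsification (Gopalan et al., 2013). We also index sets by prefixes, as in tries for partial match (Rivest, 1976). We know of no earlier bound $O(n^{k-\epsilon})$ for counting or sampling that holds for all weights with polynomial memory, even for uniform queries.

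Section 3 gives the data structure and its analysis. Section 4 proves a matching lower bound in a restricted model. As a side result, Section 5 shows that a constant number of reweighted members approximates $W$ on most uniform queries.

## 2 PRELIMINARIES

We first define our query distributions and then adapt two known tail bounds. Throughout, $n\ge k$ and $m\ge1$. A member of $\mathcal C$ is *relevant* if it is contained in $Q$. The query is a bit vector in memory. Real arithmetic, exponentials, logarithms and uniform random numbers have unit cost. Hidden constants may depend on $k$.

### 2.1 QUERY DISTRIBUTIONS

For $p\in(0,1]^N$, write $p(A):=\prod_{x\in A}p_x$, and let $\mu_p$ be the product distribution with marginals $p_x$. For $L\ge1$, a random set $Q$ is *$(p,L)$-regular* if for every $x$, almost surely,

$$p_x\le\Pr\big[x\in Q\mid Q\setminus\{x\}\big]\le Lp_x .$$

It is *$\sigma$-smooth* if this conditional probability is always at least $\sigma>0$, which is the case $p_x=\sigma$, $L=1/\sigma$. Smooth distributions include Markov random fields with bounded conditional log-odds. They also include any adversarial set to which each element is added independently with probability $\sigma$.

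Revealing the elements of a regular set one at a time gives two facts.

**(R1)** Given $T\subseteq Q$, the set $Q\setminus T$ stochastically dominates $\mu_p$ on $N\setminus T$.

**(R2)** For all $B$ and $F$, we have $\Pr[B\subseteq Q\mid F\subseteq Q]\le\prod_{x\in B\setminus F}Lp_x$.

### 2.2 TWO TAIL BOUNDS

Let $K\ge k$, and let $f$ be a nonnegative function on the sets of size at most $k$. Its *potential* is a scaled upper zeta transform,

$$\Phi_f(A):=K^{|A|}\sum_{S\supseteq A}f(S)\,p(S\setminus A).$$

The first lemma is a weighted form of the inequality of Janson (1990), with the usual proof.

**Lemma 1.** *Let $Q$ be $(p,L)$-regular, and suppose $0<\max_A\Phi_f(A)\le2\Phi_f(T)$. Then*

$$\Pr\Big[\sum_{S\subseteq Q}f(S)\le\frac{\Phi_f(T)}{2K^k}\ \Big|\ T\subseteq Q\Big]\le e^{-K/(32k)} .$$

*Proof.* For $U\subseteq N\setminus T$ let $g(U):=f(T\cup U)$, and let $Z:=\sum_{U\subseteq Q\setminus T}g(U)$. Under $\mu_p$, the mean of $Z$ is $z:=K^{-|T|}\Phi_f(T)\ge K^{-k}\Phi_f(T)$. Since $Z$ is increasing in $Q$, by (R1) it suffices to bound $\Pr[Z\le z/2]$ for $Q\sim\mu_p$.

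For $|U|\le k$, let $Y_U$ be the part of $Z$ contributed by sets that meet $U$. Grouping these sets by their intersection $A$ with $U$ gives

$$\mathbb E[Y_U\mid U\subseteq Q]\le\sum_{\emptyset\ne A\subseteq U}\frac{\Phi_f(T\cup A)}{K^{|T|+|A|}}\le2z\big((1+1/K)^k-1\big)\le\frac{4kz}K=:a .$$

Let $\psi(\theta):=\mathbb E\,e^{-\theta Z}$ for $\theta\ge0$. Decreasing functions of independent variables are nonnegatively correlated (Harris, 1960). Also, $Z-Y_U$ is at most $Z$ and does not depend on the elements of $U$. Hence

$$\mathbb E[e^{-\theta Z}\mid U\subseteq Q]\ge\mathbb E[e^{-\theta Y_U}\mid U\subseteq Q]\,\psi(\theta)\ge(1-a\theta)\psi(\theta).$$

Multiplying by $g(U)p(U)$ and summing over $U$ yields $-\psi'(\theta)\ge z(1-a\theta)\psi(\theta)$. Thus $\ln\psi(\theta)\le-z(\theta-a\theta^2/2)$. With $\theta=1/(2a)$, Markov's inequality gives $\Pr[Z\le z/2]\le e^{\theta z/2}\psi(\theta)\le e^{-z/(8a)}$. □

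The second lemma is a moment argument in the manner of Janson et al. (2004).

**Lemma 2.** *Let $Q$ be regular, and let $Z=\sum_{B\subseteq Q}g(B)$, where $g\ge0$ vanishes on sets larger than $k$. Let $u$ be a positive integer and $\lambda>0$. If $\mathbb E[Z\mid F\subseteq Q]\le\lambda$ whenever $|F|\le uk$, then $\Pr[Z>e\lambda\mid T\subseteq Q]\le e^{-u}$ whenever $|T|\le k$.*

*Proof.* Expand $\mathbb E[Z^u\mid T\subseteq Q]$ as a sum over tuples $B_1,\dots,B_u$. Summing over $B_u$ produces the factor $\mathbb E[Z\mid T\cup B_1\cup\dots\cup B_{u-1}\subseteq Q]\le\lambda$. By induction the moment is at most $\lambda^u$, and Markov's inequality applies. □

## 3 THE CORES ALGORITHM

Section 3.1 defines core covers. Sections 3.2 and 3.3 give query algorithms that are correct for any core covers and any query. Section 3.4 constructs good covers, and Section 3.5 bounds the running time.

### 3.1 CORE COVERS

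A *core cover* is a sequence $T_1,\dots,T_\ell$ of distinct sets of size at most $k$, called *cores*, such that every member of $\mathcal C$ contains a core. The *part* $\mathcal C_i$ consists of the members that contain $T_i$ and no earlier core. We write $\mathcal C_{\ge i}:=\mathcal C_i\cup\dots\cup\mathcal C_\ell$.

We index both members and cores by short subsets. Fix $p\in(0,1]^N$ and a number $R\ge1$, and order $N$ by nondecreasing $p_x$. For $|S|\le k$, let $\operatorname{key}(S)$ be the shortest initial segment $B$ of $S$ such that

$$p(S\setminus B)\ge1/R. \tag{1}$$

For $j=1,\dots,k$, let $N_j:=\{x\in N:p_x^{\,k+1-j}<1/R\}$.

An *envelope* for $Q$ is a subcollection $\mathcal E\subseteq\mathcal C$ that contains all relevant sets. We write $w(\mathcal E)$ for its total weight.

**Theorem 3.** *Every key of size $j\ge1$ is a subset of $N_j$. If $Q$ contains no core, then $W(Q)=0$. Otherwise, if $T_i$ is the first core contained in $Q$, then*

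$$\mathcal E:=\{S\in\mathcal C_{\ge i}:\operatorname{key}(S)\subseteq Q\} \tag{2}$$

*is an envelope for $Q$.*

*Proof.* Let $B=\operatorname{key}(S)$ have size $j$ and last element $x$. By minimality, $p_x\,p(S\setminus B)<1/R$. The set $S\setminus B$ has at most $k-j$ elements, each with probability at least $p_x$. Thus $p_x^{\,k+1-j}<1/R$, and so $B\subseteq N_j$. The other claims hold because $Q$ contains both the core and the key of any relevant set. □

For each key we store two lists. One holds the cores with that key. The other holds the members with that key, sorted by the index of their part, with cumulative weights.

**Algorithm** ENVELOPE

**E1** Enumerate the *candidate keys*: the empty set and, for each $j$, the $j$-subsets of $Q\cap N_j$.

**E2** Scan the core lists of the candidates to find the least $i$ with $T_i\subseteq Q$. If there is none, return the empty envelope.

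**E3** Return the envelope (2), represented by one suffix of the member list of each candidate.

By Theorem 3, the candidates include every key contained in $Q$, so E2 finds the first core in $Q$.

An *operation* is the handling of one candidate, the scanning of one set, or one weighted draw from an envelope. With binary search, each takes time $O(\log n)$. Listing the sets $Q\cap N_j$ takes a further $O(n)$ time.

If all $N_j$ are empty, nothing needs to be listed, and operations take constant time. For this we store an alias table (Vose, 1991) for $\mathcal C$ and for each part. Step E3 then builds an alias table over the parts in time $O(\ell)$, which the scan in E2 pays for.

### 3.2 SAMPLING

We keep one core cover for each *level* $K=k,2k,4k,\dots$ with $K\le n$. Level $K$ has its own parameter $R=R_K$ and a *budget* $b_K:=\lceil cK^kR_K\rceil$. Define

$$\Lambda(s):=\max_{1\le j\le k}\big(n^{k+1-j}s^k\big)^{j/(k+1)}. \tag{3}$$

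This function increases from $\Lambda(1)=n^\gamma\ge n$ to $\Lambda(n)=n^k$. We use two settings of the parameters.

- In the *regular setting*, $p$ and a constant $L$ are given. We let $R_K:=\Lambda(K)/K^k$ and $c:=8e^2L^k+e^{L+2}$. The term $j=k$ in (3) shows that $R_K\ge1$. Hidden constants may also depend on $L$.
- In the *smooth setting*, $\sigma$ is given. We let $p_x:=\sigma$ for all $x$, $R_K:=\sigma^{-k}$ and $c:=9$. All $N_j$, and thus all keys, are empty.

In both settings, doubling $K$ multiplies $K^kR_K$ by a factor between $\sqrt2$ and $2^k$.

The sampler also keeps a clock $\tau$, which we use for counting. A *trial* on an envelope $\mathcal E$ adds to $\tau$ an exponential variable of rate $w(\mathcal E)$ and independently draws $S\in\mathcal E$ with probability $w(S)/w(\mathcal E)$. If $S\subseteq Q$, the trial *succeeds* and the algorithm returns $(S,\tau)$.

**Algorithm** SAMPLE

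**S1** Let $\tau:=0$ and $\mathcal E:=\mathcal C$.

**S2** For each level $K$ in increasing order, do the following.

- Run ENVELOPE, abandoning it once the number of candidates and scanned cores exceeds $b_K$.
- If it returns an envelope lighter than $\mathcal E$, replace $\mathcal E$ by it.
- If $\mathcal E$ is empty, report $W(Q)=0$ and stop. Otherwise make up to $b_K$ trials on $\mathcal E$.

**S3** Find the relevant sets by scanning $\mathcal C$. If there are none, report $W(Q)=0$. Otherwise make one trial on them.

**Theorem 4.** *Let $Q$ be any query. If $W(Q)=0$,* SAMPLE *reports this. Otherwise it returns each relevant set $S$ with probability $w(S)/W(Q)$, and $\tau$ is exponential with rate $W(Q)$.*

*Proof.* If $W(Q)=0$, no trial succeeds, so the report is made. Suppose $W:=W(Q)>0$. No envelope is empty, and the finite schedule of trials and envelopes is determined by $Q$. Given that a particular trial is the first to succeed, its set has the required distribution. The last scheduled trial always succeeds.

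We show by backward induction that the clock time accumulated from any trial onward is exponential with rate $W$. This holds for the last trial. For an earlier trial on an envelope of weight $X$, that time has the Laplace transform

$$\frac X{X+\theta}\Big(\frac WX+\Big(1-\frac WX\Big)\frac W{W+\theta}\Big)=\frac W{W+\theta}.\qquad\square$$

Every call uses fresh random numbers, so the theorem also covers adaptively chosen queries.

### 3.3 COUNTING

We turn the clock into an estimate by the gamma method of Huber (2017).

**Algorithm** CORES

**C1** Given $Q$ and $\delta,\eta\in(0,1)$, run SAMPLE $r:=\lceil64\,\delta^{-2}\ln(2/\eta)\rceil$ times.

**C2** If $W(Q)=0$ is reported, return $0$. Otherwise return $(r-1)/(\tau_1+\dots+\tau_r)$.

**Theorem 5.** *For every $Q$,* CORES *returns an unbiased estimate of $W(Q)$ whose relative error is at most $\delta$ with probability at least $1-\eta$.*

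*Proof.* Suppose $W(Q)>0$. By Theorem 4, the estimate equals $W(Q)(r-1)/G$, where $G$ is gamma distributed with shape $r$ and rate $1$. It is unbiased because $\mathbb E[1/G]=1/(r-1)$. The Chernoff bound gives $\Pr[|G-r|\ge r\delta/4]\le2e^{-r\delta^2/64}\le\eta$. Outside this event, $(r-1)/G$ lies in $[1-\delta,1+\delta]$, since $1/r\le\delta/4$. □

### 3.4 GREEDY CONSTRUCTION

Fix a level $K$. We repeatedly select the set of largest potential as a *primary* core. Under steep weights this alone could make every member a core. So when many primary cores share a subset $A$, we add $A$ as a *secondary* core, which removes all its remaining supersets. A query that contains $A$ will very likely contain one of those earlier cores as well.

Below, $\mathcal D$ is the collection of members that contain no core selected so far. The function $\Phi$ is the potential of $w$ restricted to $\mathcal D$, and $\Psi$ is the potential of the indicator function of the primary cores selected so far. Both are updated after each selection.

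**Algorithm** PEEL

**P1** Start with the empty sequence of cores.

**P2** Append a set $T$ that maximizes $\Phi(T)$ as a primary core.

**P3** Append every $A\subsetneq T$ with $\Psi(A)\ge K^k$ as a secondary core.

**P4** If $\mathcal D$ is nonempty, go to P2.

**Theorem 6.** PEEL *can be implemented to run in time $O(m\log n)$. It returns a core cover with the following properties.*

*(a) If $T_i$ is primary and $f$ is $w$ restricted to $\mathcal C_{\ge i}$, then $0<\max\Phi_f=\Phi_f(T_i)$.*

*(b) If $T_i$ is secondary and $f$ is the indicator of the earlier primary cores, then $0<\max\Phi_f\le2\Phi_f(T_i)$.*

*(c) If $f$ is the indicator of all cores, then $\max\Phi_f\le8K^k$.*

*Proof.* The set $T$ selected in P2 has positive potential, so it lies in a member of $\mathcal D$. Hence each round removes a member, and *$T$ contains no earlier core*. It follows that the algorithm terminates and that the cores are distinct. At the selection of $T_i$ we have $\mathcal D=\mathcal C_{\ge i}$, which gives (a).

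The value $\Psi(A)$ grows only when a primary core $T\supseteq A$ is selected, and then by $K^{|A|}p(T\setminus A)\le K^k$. If this brings $\Psi(A)$ to $K^k$ or more, then $A$ is a core by the end of the round. No later primary core then contains $A$. Therefore $\Psi\le2K^k$ at all times, which gives (b).

For (c), take the final $\Psi$. Each secondary core $A$ satisfies $1\le K^{|A|-k}\sum_{T\supseteq A}p(T\setminus A)$, where $T$ runs over the primary cores. So the secondary cores contribute to $\Phi_f(B)$ at most

$$K^{|B|}\sum_{T\supseteq B}p(T\setminus B)\sum_{A\subseteq T}K^{|A|-k}\le(1+1/K)^k\,\Psi(B)\le e\,\Psi(B).$$

Thus $\Phi_f(B)\le(1+e)\Psi(B)\le8K^k$.

For the running time, note that only the at most $2^km$ subsets of members can have nonzero potential. Keep them in a priority queue ordered by $\Phi$, each with a list of the members that contain it. Each list is scanned at most once. Removing a member, or adding one of the at most $m$ primary cores, changes at most $2^k$ potentials. □

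Over all levels, and including the lists, preprocessing takes time $O((m+n)\log^2n)$ and memory $O((m+n)\log n)$.

### 3.5 RUNNING TIME

Call level $K$ *good* for $Q$ if ENVELOPE finishes within the budget and its envelope has weight at most $b_KW(Q)$.

**Lemma 7.** *If level $K$ is good for $Q$, then* SAMPLE *makes $O(b_K)$ operations in expectation. If $K$ is the last level, this bound holds for every $Q$.*

*Proof.* The last level exceeds $n/2$, so its budget is $\Omega(n^k)$, and we charge step S3 to it. The budgets grow geometrically, so the levels up to $K$ cost $O(b_K)$ in total. This proves the second claim.

Suppose $K$ is good. If $W(Q)=0$, the algorithm stops by level $K$. Otherwise every trial from level $K$ on succeeds with probability at least $1/b_K$. Level $2^{h+1}K$ is then reached with probability at most $\exp(-b_{2^hK}/b_K)\le\exp(-2^{h/2-1})$, and it costs $O(2^{k(h+1)}b_K)$. The sum over $h\ge0$ is $O(b_K)$. □

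**Lemma 8.** *In the regular setting with a $(p,L)$-regular query, level $K$ fails to be good with probability at most $18L^kK^ke^{-K/(32k)}$. In the smooth setting with a $\sigma$-smooth query, the probability is at most $8(K/\sigma)^ke^{-K/(32k)}$.*

*Proof.* Start with the regular setting, and write $R=R_K$ and $\Lambda=\Lambda(K)=K^kR$.

*Sums over keys.* Let $f$ satisfy $\max\Phi_f\le M$, and let $Z_f$ be the sum of $f(S)$ over the sets $S$ with $\operatorname{key}(S)\subseteq Q$. Take $|F|\le K$. If $A=\operatorname{key}(S)\cap F$, then (1) gives $p(\operatorname{key}(S)\setminus F)\le R\,p(S\setminus A)$. By (R2),

$$\mathbb E[Z_f\mid F\subseteq Q]\le L^kR\sum_{A\subseteq F}K^{-|A|}\Phi_f(A)\le L^kRM(1+1/K)^K\le eL^kRM .$$

Lemma 2 with $u=K/k$ now shows that, whenever $|T|\le k$,

$$\Pr[Z_f>e^2L^kRM\mid T\subseteq Q]\le e^{-K/k}. \tag{4}$$

*Scanned cores.* Apply (4) with $T=\emptyset$ and the function $f$ of Theorem 6(c). Except with probability $e^{-K/k}$, at most $8e^2L^k\Lambda$ cores are scanned.

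*Candidates.* By (3), $n^{j(k+1-j)}\le\Lambda^{k+1}K^{-kj}=\Lambda^{k+1-j}R^j$. Hence

$$\sum_{x\in N_j}p_x\le nR^{-1/(k+1-j)}\le\Lambda^{1/j}.$$

Also $K\le\Lambda^{1/j}$. For $|F|\le K$, fact (R2) therefore bounds the expected number of candidates, given $F\subseteq Q$, by

$$1+\sum_{j=1}^k\frac1{j!}\Big(|F|+L\sum_{x\in N_j}p_x\Big)^j\le e^{L+1}\Lambda .$$

By Lemma 2 there are at most $e^{L+2}\Lambda$ candidates, except with probability $e^{-K/k}$. So the budget is exceeded with probability at most $2e^{-K/k}$.

*Weight of the envelope.* If $Q$ contains no core, the envelope is empty. Otherwise let $\mathcal E$ be as in (2). Let $E_i$ be the event that $T_i$ is the first core in $Q$ and $w(\mathcal E)>b_KW(Q)$. We claim that

$$\Pr[E_i\mid T_i\subseteq Q]\le2e^{-K/(32k)}. \tag{5}$$

If $T_i$ is secondary, take $f$ from Theorem 6(b). The event $E_i$ implies $\sum_{S\subseteq Q}f(S)=0$, so Lemma 1 gives (5).

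If $T_i$ is primary, take $f$ from Theorem 6(a) and let $M:=\Phi_f(T_i)$. By Lemma 1 and (4), both

$$W(Q)>M/(2K^k)\quad\text{and}\quad Z_f\le e^2L^kRM$$

hold, except with the conditional probability in (5). When $T_i$ is the first core, $w(\mathcal E)=Z_f$. The two inequalities then give $w(\mathcal E)\le2e^2L^k\Lambda\,W(Q)\le b_KW(Q)$. This proves (5).

Finally, (R2) and Theorem 6(c) give $\sum_i\Pr[T_i\subseteq Q]\le L^k\sum_ip(T_i)\le8L^kK^k$. Adding up the failure probabilities proves the first bound.

In the smooth setting, all keys are empty and $Z_f\le R\,\Phi_f(\emptyset)$ always holds. In particular, $\ell\le8K^kR$. There is only one candidate, so the budget is never exceeded. The proof of (5) now needs only Lemma 1 and gives $\Pr[E_i]\le e^{-K/(32k)}$. Summing over the $\ell$ cores proves the second bound. □

We can now prove the main result. Let $t(Q)$ be the running time of SAMPLE on $Q$, averaged over its own random choices. The expected time of CORES is $O(t(Q)\,\delta^{-2}\log(2/\eta))$.

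**Theorem 9.** *For every weighted collection of sets of size at most $k$, and all $s\ge1$, the following hold.*

*(a) In the regular setting, if $Q$ is $(p,L)$-regular, then $t(Q)=O(\Lambda(s)\log n)$ with probability at least $1-e^{-s}$. In particular,*
$$\mathbb E\,t(Q)=O(n^\gamma\log n).$$

*(b) In the smooth setting, if $Q$ is $\sigma$-smooth, then $t(Q)=O\big(\sigma^{-k}(s+\ln(1/\sigma))^k\big)$ with probability at least $1-e^{-s}$. In particular,*
$$\mathbb E\,t(Q)=O\big((\sigma^{-1}\log(2/\sigma))^k\big).$$

*The hidden constants depend only on $k$ and, in (a), on $L$.*

*Proof.* Let $s':=s$ in (a) and $s':=s+\ln(1/\sigma)$ in (b). For a large enough constant $C\ge k$, the bounds of Lemma 8 are at most $e^{-s}$ whenever $K\ge Cs'$. Choose $K=k2^h$ with $Cs'\le K<2Cs'$.

If $K\le n$, then level $K$ is good with probability at least $1-e^{-s}$, and Lemma 7 applies. If $K>n$, apply Lemma 7 to the last level. Either way, the number of operations is $O(\Lambda(K))$ in (a) and $O((K/\sigma)^k)$ in (b). In (a), the $O(n)$ listing time per level is absorbed because $\Lambda\ge n$.

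The tail bounds follow, since $\Lambda(as)\le a^k\Lambda(s)$ for $a\ge1$. Summing them over integer $s$ gives the expectations. □

The exponential tail lets us pass to other distributions. We begin with the one used in the experiments of Lehtinen and Koivisto (2026).

**Corollary 10.** *With $O(\log n)$ copies of the data structure, a uniformly random query of any given size has $\mathbb E\,t(Q)=O(n^\gamma\log^{k+1}n)$.*

*Proof.* Build a copy with $L=2$ and $p_x=2^{-h}$ for each $h=0,\dots,\lceil\log_2n\rceil$. The empty query is trivial. For $|Q|=q\ge1$, use the copy with $2^{-h}\le q/n<2^{1-h}$. The product distribution with marginals $q/n$ is regular for this copy, and it gives $|Q|=q$ with probability at least $1/(n+1)$. So the tail bound of Theorem 9(a) holds for uniform $q$-sets with $\Lambda(s+\ln(n+1))$ in place of $\Lambda(s)$. Sum over $s$. □

**Corollary 11.** *Use the regular setting with $L=1$, and let $Q$ follow any distribution $\nu$ with $\mathrm{KL}(\nu\,\|\,\mu_p)\le\Delta$. For $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
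$$t(Q)=O\big(\Lambda((\Delta+1)/\epsilon)\log n\big).$$
*For fixed $\epsilon$ and $\Delta=n^d$ with fixed $0\le d<1$, the exponent of $n$ in this bound is*
$$\max_{1\le j\le k}\frac{j(k+1-j+dk)}{k+1}<k .$$

*Proof.* Let $s:=(\Delta+1)/\epsilon$, and let $E$ be the set of queries that violate the bound of Theorem 9(a). Then $\mu_p(E)\le e^{-s}$. The data processing inequality gives $\Delta\ge s\,\nu(E)-\ln2$, so $\nu(E)\le\epsilon$. The displayed exponent is strictly increasing in $d$ and equals $k$ at $d=1$. □

The divergence is smallest when $p$ consists of the marginals of $\nu$, in which case it is the total correlation of $\nu$.

## 4 LOWER BOUNDS

We next give evidence that the exponents in Theorem 9 are the right ones. For part (a) we use the *list-of-points model*, which is standard in similarity search (Andoni et al., 2017; Ahle and Knudsen, 2020).

A *region* is a collection of $k$-subsets of $N$. A *list algorithm* fixes a family of regions that may depend on the query distribution but not on $\mathcal C$. It learns about $\mathcal C$ only by *opening* regions, in any adaptive or random order. Opening $\mathcal R$ reveals $\mathcal R\cap\mathcal C$ and costs $1+|\mathcal R\cap\mathcal C|$. Scanning $\mathcal C$, enumerating the subsets of $Q$, and scanning lists indexed by keys all fit the model. Our cores depend on the weights and fall outside it, so the bound limits only data-independent indexing.

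**Theorem 12.** *For all large $n$ there is a product distribution with the following property. Let $u\ge\ln n$ be an integer, and consider a list algorithm with at most $e^u$ regions that always decides correctly whether $W(Q)=0$. Then on some collection of $k$-sets with unit weights, its expected cost is $\Omega(n^\gamma/u^{k+1})$.*

*Proof.* Let $j$ attain the maximum in the definition of $\gamma$. Put $\pi:=n^{-j/(k+1)}$ and $q:=\pi n$, so that

$$q^j=\pi^{-(k+1-j)}=n^\gamma .$$

Include each element in $Q$ with probability $\pi$, and each $k$-set in $\mathcal C$ with probability $q^{-k}$, all independently. Then $\mathbb E\,W(Q)\le1/k!$, so $W(Q)=0$ with probability at least $5/6$. In that case the opened regions must cover all $k$-subsets of $Q$. Otherwise, adding an uncovered subset to $\mathcal C$ would change the answer without changing the execution.

For a region $\mathcal R$, let $\lambda:=\max\{1,|\mathcal R|q^{-k}\}$. If $\lambda>16u$, the Chernoff bound gives $|\mathcal R\cap\mathcal C|\ge\lambda/2$, except with probability $e^{-2u}$. So for any $\lambda$, opening $\mathcal R$ costs at least $\lambda/(16u)$, except with that probability.

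Let $Z$ count the sets of $\mathcal R$ contained in $Q$. Condition on $F\subseteq Q$, where $|F|\le2uk$, and group the sets by their intersection $A$ with $F$.

- If $|A|<j$, the group contributes at most $|\mathcal R|\pi^{k+1-j}\le\lambda q^kn^{-\gamma}$ to the mean of $Z$.
- If $|A|\ge j$, it contributes at most $(n\pi)^{k-|A|}\le q^kn^{-\gamma}$.

There are at most $(2uk+1)^k$ groups. By Lemma 2, $Z=O(u^k\lambda q^kn^{-\gamma})$, except with probability $e^{-2u}$.

By the union bound, with probability at least $1-2/n$, every region covers $O(u^{k+1}q^kn^{-\gamma})$ subsets of $Q$ per unit of its cost. With probability $1-o(1)$ we have $|Q|\ge q/2$, so there are $\Omega(q^k)$ subsets to cover. The cost is therefore $\Omega(n^\gamma/u^{k+1})$ with probability at least $5/6-o(1)$. Averaging gives a fixed collection. □

With polynomially many regions, the bound is $\Omega(n^\gamma/\log^{k+1}n)$.

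For part (b), the evidence is conditional. Suppose a sampler with near-linear preprocessing achieved expected time $O(\sigma^{-k+\epsilon})$ on $\sigma$-smooth queries for all $\sigma$. Take any set $Q_0$ and add each element with probability $\sigma=1/(2n)$. The result is $\sigma$-smooth and equals $Q_0$ with probability at least $1/2$. So every query would take expected time $O(n^{k-\epsilon})$. This would contradict the OuMv$_k$ hypothesis of Jin and Xu (2022), which rules out that time for deciding whether a product of $k$ query sets meets a stored set of $k$-tuples.

## 5 PRUNING THE COLLECTION

Nikzad et al. (2025) prune parent sets while approximately preserving every sum. If all members have size $k$, no such rule can discard anything, because each member is the only relevant set of some query. We show that for accuracy on most queries, a number of members independent of $n$ suffices. This is a counting analogue, for monotone terms, of the DNF and decision list compression of Lovett et al. (2020). The proof compares the query with sparser random sets, an idea used for spanning trees by Goemans and Vondrák (2006).

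**Theorem 13.** *Let $Q$ contain each element independently with probability $\pi\in(0,1)$, and let $\rho:=(1+\sqrt{1-\pi})^2/\pi$. For every weighted collection of sets of size at most $k$ and every integer $r\ge1$, there are nonnegative weights on at most $r$ members whose subset sums $\tilde W$ satisfy*

$$\mathbb E\big[(\tilde W(Q)/W(Q)-1)^2\big]\le\rho^k/r,$$

*where $0/0:=1$. For $\pi=1/2$ we have $\rho<5.83$.*

*Proof.* Let $Y_S:=w(S)/W(Q)$ if $S\subseteq Q$, and $Y_S:=0$ otherwise. Put $a_S:=(\mathbb E\,Y_S^2)^{1/2}$ and $a:=\sum_{S\in\mathcal C}a_S$.

Write $Q=Q'\cup Q''$, where $Q'$ and $Q''$ are independent product sets with marginals $\pi':=1-\sqrt{1-\pi}$. Note that $\pi=\rho\,\pi'^2$ and $\rho\ge1$. Let $v_S:=\mathbb E[w(S)/W(Q'\cup S)]$. Since $W$ is increasing,

$$\mathbb E\,Y_S^2\le\pi^{|S|}\,\mathbb E\Big[\frac{w(S)}{W(Q'\cup S)}\cdot\frac{w(S)}{W(Q''\cup S)}\Big]=\pi^{|S|}v_S^2 .$$

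Hence $a\le\rho^{k/2}\sum_S\pi'^{|S|}v_S=\rho^{k/2}\Pr[W(Q')>0]\le\rho^{k/2}$.

Draw $r$ members independently with probabilities $a_S/a$, and let each draw of $S$ add $w(S)a/(ra_S)$ to its new weight. For a fixed $Q$ with $W(Q)>0$, the ratio $\tilde W(Q)/W(Q)$ has mean $1$ and variance at most $r^{-1}\sum_SY_S^2\,a/a_S$. Its mean squared error over $Q$ and the draws is thus at most $a^2/r$. Some outcome of the draws is no worse than this average. □

## 6 CONCLUDING REMARKS

We have shown that exact subset sampling and approximate counting are fast for all weights, provided that the queries are sufficiently random. For uniform and known product distributions, the exponent drops from $k$ to at most $(k+1)/4$. For $\sigma$-smooth queries with constant $\sigma$, the expected time does not grow with the input.

Only the running time depends on the query distribution. The sampler can therefore replace exact parent set sampling in a Markov chain without changing the chain, and the unbiased estimates suit pseudo-marginal MCMC (Andrieu and Roberts, 2009). We have not shown that the queries arising from any particular posterior meet our assumptions.

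The results are asymptotic, and we have not run experiments. Our analysis hides factors of order $k^{O(k)}$. The counting guarantee is probabilistic and costs a factor $\delta^{-2}$, whereas that of BLOCKS is deterministic. Block covers may thus remain preferable for small ground sets or very small tolerances.

Two questions remain open. Can the dependence on $k$ in Theorem 9 be made single-exponential, as it is in Theorem 13? And can a data-dependent or algebraic method get below the exponent $\gamma$?
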